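# Second from last: What an adaptive adversary can do to high-probability regret bounds.

Claude

*Autonomous unpublished manuscript*

## Abstract

In full-information online optimization, an adaptive adversary can force no more expected regret than an oblivious one. Dani and Hayes proved this even for games in which the sequence of costs is confined to an arbitrary prescribed set. We show that, for this class of games, their theorem does not extend to high-probability bounds.

Fix $0<\gamma<1/2$ and an integer $k\ge1$. For every large $T$, we construct such a game with $T$ rounds, two decisions and $0/1$ costs. Against every oblivious adversary, a simple algorithm has regret at most $0$ with probability at least $1-T^{-k}$. Yet one adaptive adversary forces every algorithm to have regret greater than $T^\gamma$ with probability at least $(Ck)^{-Ck}$, where $C$ depends only on $\gamma$. This probability does not tend to zero with $T$.

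We also prove a matching upper bound. In every finite full-information game with costs in $[0,1]$, failure probability $T^{-k}$ against oblivious adversaries can be turned into failure probability $k^{-\Omega(k)}$ against adaptive ones, at the price of $T^\gamma$ additional regret. The two bounds match, up to the constant in the exponent, for all $k$ between a large constant and a small multiple of $\log T/\log\log T$.

## 1 Introduction

Each day, Bob sends a parcel by one of two couriers, and each evening he learns how both of them performed. He owns a randomized plan with an excellent warranty. Whichever permitted schedule of delays the couriers have drawn up in advance, the chance that he ends the year worse off than a loyal customer of the better courier is one in a million. Then Bob discovers that the couriers read their order books, and choose tomorrow's delays accordingly. He is free to buy a new plan. How good a warranty can he hope for now?

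We study this question for full-information online optimization. In each of $T$ rounds, an algorithm picks a decision $x^t\in S$ while an adversary picks a cost function $f^t\colon S\to[0,1]$, and then both choices are revealed. The sequence $\mathbf f=(f^1,\dots,f^T)$ must lie in a known set $\mathcal F$. The *regret* is

$$\sum_{t=1}^T f^t(x^t)-\min_{x\in S}\sum_{t=1}^T f^t(x).$$

An *oblivious* adversary fixes $\mathbf f$ in advance. An *adaptive* one may react to earlier decisions.

Had Bob's warranty concerned expected regret, he would have nothing to fear. Dani and Hayes [5, Theorem 3.1] showed that, for every $\mathcal F$, the optimal expected regret is the same against both kinds of adversary. We ask how much of this survives for the tail of the regret.

At the heart of the matter is a modest-looking task: given $N$ experts, do not finish much behind the *second-worst* of them. Against an oblivious adversary, copying one random expert fails with probability at most $1/N$. We shall see that against an adaptive adversary the task can fail with constant probability, even when $N$ is any fixed power of $T$.

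### 1.1 Previous work.

The equivalence theorem of [5] was a tool for proving an $O(\mathrm{poly}(d)T^{2/3})$ regret bound for bandit linear optimization. That bound has since been improved to $\tilde O(\mathrm{poly}(d)\sqrt T)$, with high probability and against adaptive adversaries [2]. The equivalence theorem remains in standard use. Other versions are due to Hutter and Poland [11, Lemma 12] and to Cesa-Bianchi and Lugosi [3, Lemma 4.1]. Gonen, Hazan and Moran [8] state it as a black-box reduction, which consults a fresh copy of the given algorithm in every round.

The usual route to a high-probability bound combines this reduction with the Hoeffding–Azuma inequality, as in [3]. The loss then exceeds the sum of its conditional expectations by $\Delta$ with probability at most $\exp(-2\Delta^2/T)$. This is useful only when $\Delta$ is at least of order $\sqrt T$. Bernstein's inequality replaces $T$ by the accumulated variance of the algorithm's choices [4, Section 4.3], but the oblivious guarantee need not make that variance small.

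With bandit feedback, separations between the two adversaries are known. Filmus, Hanneke, Mehalel and Moran [7] give one for multiclass mistake bounds, and their example also restricts the feasible sequences. Bacchiocchi, Cesari and Colomboni [1] show that adaptivity costs a factor of order $\sqrt{\log K}$ in the $K$-armed bandit.

With full information, the closest result we know is due to Harvey, Liaw, Perkins and Randhawa [9, Section 2.1.1]. They show that an adaptive adversary who chooses the stopping time $\tau$ can force regret of order $\sqrt{\tau\log\log\tau}$ with two experts, instead of $\sqrt\tau$. We know of no earlier result giving the worst-case relation between the two failure probabilities.

Regret to the average or worst expert has been studied by Even-Dar, Kearns, Mansour and Wortman [6]; see also Kapralov and Panigrahy [12]. Those works concern the mean loss of the algorithm's mixed strategy. Our difficulty comes from the loss actually realized.

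| Given, against oblivious adversaries | Attainable, against adaptive adversaries | Source |
|---|---|---|
| $\mathbf E(\mathrm{regret})\le R$ | $\mathbf E(\mathrm{regret})\le R$ | [5, 11, 3] |
| $\Pr(\mathrm{regret}>R)\le T^{-k}$ | $\Pr(\mathrm{regret}>R+1+\Delta)\le e^{-2\Delta^2/T}$ | from [3] |
| $\Pr(\mathrm{regret}>R)\le T^{-k}$ | $\Pr(\mathrm{regret}>R+T^\gamma)=k^{-\Theta(k)}$ in the worst game | Corollary 1.3 |

Table 1: Transferring guarantees in full-information games. In the last row, $\gamma\in(0,1/2)$ is fixed and $k$ is in the range given in Corollary 1.3.

### 1.2 Main results.

All our games are finite, with full information and costs in $[0,1]$. Let $p_{\rm obl}(R)$ be the smallest worst-case probability of regret greater than $R$ that an algorithm can achieve against oblivious adversaries. Define $p_{\rm ad}(R)$ likewise for adaptive adversaries.

**Theorem 1.1.** *For every $\gamma\in(0,1/2)$ there is a constant $C$ such that the following holds for all sufficiently large $T$ and all integers $1\le k\le \ln T/(C\ln\ln T)$. There is a set $\mathcal F$ of sequences of $0/1$ costs on two decisions for which*

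$$p_{\rm obl}(0)\le T^{-k}\qquad\text{and}\qquad p_{\rm ad}(T^\gamma)\ge (Ck)^{-Ck}.$$

By the second row of Table 1, no exponent $\gamma>1/2$ is possible here. The dependence on $k$ is also of the right form.

**Theorem 1.2.** *Let $1\le k\le\ln T$ be an integer, and let $\Delta>0$. In every game, if $p_{\rm obl}(R)\le T^{-11k}$, then*

$$p_{\rm ad}(R+\Delta)\le 2\left(\frac{100}{k}\right)^{k}+\frac{16\ln^2T}{\Delta}.$$

**Corollary 1.3.** *For every $\gamma\in(0,1/2)$ there is a constant $C$ such that, for all sufficiently large $T$ and all integers $C\le k\le\ln T/(C\ln\ln T)$,*

$$k^{-Ck}\ \le\ \sup\, p_{\rm ad}(R+T^\gamma)\ \le\ k^{-k/C},$$

*where the supremum is over all $T$-round games and all $R$ with $p_{\rm obl}(R)\le T^{-k}$.*

The corollary follows from Theorem 1.1, and from Theorem 1.2 applied with $\lfloor k/11\rfloor$.

The theorems also give the price of polynomially small failure probability. Fix $0<\beta<\gamma<1/2$, and suppose we want $p_{\rm obl}(R)\le T^{-k}$ to imply $p_{\rm ad}(R+T^\gamma)\le T^{-\beta}$ in every game. The least such $k$ is $\Theta(\log T/\log\log T)$.

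Two limitations should be kept in mind. The set $\mathcal F$ in Theorem 1.1 depends on $T$, $k$ and $\gamma$, and is not a product set. This is the setting of [5, Theorem 3.1], and we claim no separation for games in which the same costs are feasible in every round. Also, we make no claim about the running time of the algorithm in Theorem 1.2.

### 1.3 Organization of the paper.

Section 2 introduces an auxiliary game on a tree, describes the adversary, and states two inequalities about it, numbered (1) and (2). Section 3 deduces Theorem 1.1 from these inequalities, and Section 4 proves them. Section 5 proves Theorem 1.2.

## 2 Problem Formulation

A *game* consists of a finite set $S$ and a finite nonempty set $\mathcal F\subset([0,1]^S)^T$. The algorithm chooses $x^t$ knowing $f^1,\dots,f^{t-1}$. An adaptive adversary chooses $f^t$ knowing $x^1,\dots,x^{t-1}$, in such a way that $(f^1,\dots,f^t)$ extends to a member of $\mathcal F$. Both players may randomize. Thus

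$$p_{\rm obl}(R)=\min_{\mathcal A}\max_{\mathbf f\in\mathcal F}\Pr(\mathrm{regret}(\mathcal A,\mathbf f)>R),\qquad p_{\rm ad}(R)=\min_{\mathcal A}\max_{\mathcal V}\Pr(\mathrm{regret}(\mathcal A,\mathcal V)>R).$$

We regard a randomized algorithm as a distribution $\mu$ on the finite set of deterministic algorithms, which we call *seeds*. With full information, a player can simulate all seeds at once.

The next observation shows what any example for Theorem 1.1 must look like. It is an instance of the multiplicative structure of exponential utility, familiar from risk-sensitive control [10].

**Observation 2.1.** Let $\lambda>0$, and suppose that $\mathbf E\,e^{\lambda\,\mathrm{regret}(\mu,\mathbf f)}\le B$ for all $\mathbf f\in\mathcal F$. Then some algorithm satisfies the same bound against every adaptive adversary.

*Proof.* Let $Z(\omega)$ be the loss of seed $\omega$ so far, and $z$ our own. In each round, copy a seed drawn with probability proportional to $\mu(\omega)e^{\lambda Z(\omega)}$. Then $e^{\lambda z}/\mathbf E_\mu e^{\lambda Z}$ is a martingale starting at $1$. Its final value is at least $e^{\lambda\,\mathrm{regret}}/B$. $\square$

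So the oblivious algorithm in our example must fail rarely, but sometimes fail badly.

**Remark 2.1.** The proof in [5] asserts that, against a given adversary, any algorithm can be replaced by a forgetful one (whose choices, given the past costs, are independent of its past decisions) with the same *distribution* of regret. In general only the expectation is preserved, which is all that is needed there. For instance, let two decisions always cost $0$ and $1$, and pick one of them at random for the whole game. The regret is $0$ or $T$ with equal probability. For $T\ge2$, no sum of $T$ independent bits has this distribution.

We now describe the auxiliary game. Its parameters are integers $M\ge2$, $m\ge1$ and $\Delta\ge1$.

**Definition 2.1.** The *tree game* is played on the complete $M$-ary tree of depth $m$. Each leaf $i$ has a position $Z_i$, and the player has a position $z$. All positions start at $0$. A *move* has three steps.

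1. The adversary announces a node $v$.
2. The player chooses to *ride* or to *wait*. At the same time, the adversary chooses $\xi\in\{-1,1\}$.
3. The number $\xi$ is added to the position of every leaf below $v$. It is also added to $z$ if the player rode.

Let $\sigma$ be the sum of all the $\xi$'s, and let $Z^{(2)}$ be the second largest leaf position, counted with multiplicity. Put

$$G=\max\{Z^{(2)},\ \min(0,\sigma)\}.$$

The adversary decides when to stop, and *wins* if $z\ge G+\Delta$ at that time.

**Notation 2.1.** The *height* of leaf $i$ is $Z_i-z+\Delta$. When all leaves below a node have the same position, we also speak of the position and height of that node. We write

$$L=\lceil\log_2M\rceil+4,\qquad A=\Delta(4^nL)^m,$$

where $n$ is a further integer parameter with $1\le n\le L$.

The adversary wants all heights but one to be at most $0$. It works its way down the tree, leaving behind subtrees that lie far below the player. Its basic subroutine is an *attempt*, defined in Section 4, which has three possible outcomes.

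> **Strategy 2.1:** DESCEND$(n)$
>
> Set $u:=$ the root and $D:=\Delta$.
>
> **repeat:** make an attempt at node $u$ with scale $D$.
>
> - If the outcome is *finish*, stop.
> - If the outcome is *descend to the child $v$*, set $u:=v$ and $D:=4LD$. Stop if $v$ is a leaf.
> - If the outcome is *retry*, set $D:=4D$. Give up if this was the $n$th attempt at $u$.

We will prove that, against every player,

$$\Pr(\text{DESCEND wins})\ \ge\ \left(\frac{n}{104L}\right)^m,\tag{1}$$

$$\mathbf E(\text{number of moves})\ \le\ 2nmMA^2.\tag{2}$$

A single attempt is guaranteed to make progress only with probability of order $1/L$, which will be about $1/\log T$. However, a retry costs only a constant factor in scale. We can therefore afford about $(\log T)/m$ attempts at each node, and the two logarithms cancel.

## 3 Two decisions suffice

In this section we encode the tree game as a game with two decisions and ordinary regret.

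*Proof of Theorem 1.1.* Let $\eta=(1-2\gamma)/8$, and set

$$M=\lceil T^\eta\rceil,\quad m=\lceil k/\eta\rceil,\quad \Delta=\lfloor T^\gamma\rfloor+1,\quad n=\left\lfloor\frac{\eta\log_4T}{m}\right\rfloor,\quad U=\lceil T^{1-\eta}\rceil .$$

For a suitable $C$, the assumption on $k$ gives $m\le(\eta/2)\ln T/\ln\ln T$. For large $T$ it follows that

$$1\le n\le L,\qquad n\ge \frac{L}{8m},\qquad 4^{nm}\le T^\eta,\qquad L^m\le T^\eta,\qquad (832m)^m\le T^\eta.$$

By (1), the adversary wins with probability at least $\pi:=(832m)^{-m}\ge T^{-\eta}$. Since $A\le2T^{\gamma+2\eta}$, inequality (2) bounds the expected number of moves by $O(T^{1-3\eta}\log T)$. By Markov's inequality, the probability of more than $U$ moves is at most $\pi/2$. So the adversary wins within $U$ moves with probability at least $\pi/2$. This is at least $(Ck)^{-Ck}$ when $C$ is large enough.

Now let $S=\{\text{ride},\text{wait}\}$. A feasible cost sequence has two parts.

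The first part consists of $U$ blocks of equal length. Each block begins with $O(m\log M)$ rounds in which both decisions have the same cost, $0$ or $1$. These bits spell out either a node of the tree or the word "pass." One more round completes the block. After a node, the costs of (ride, wait) in this round are $(1,0)$ or $(0,1)$, representing $\xi=1$ or $\xi=-1$. After a pass they are $(0,0)$.

The first part is thus a play of the tree game. From now on we subtract from every total loss the loss incurred in the first part by always waiting. At the end of the first part, the algorithm then has loss $z$, always waiting has loss $0$, and always riding has loss $\sigma$.

The second part has $4U$ rounds and is determined by the first.

- In its first $2U$ rounds, riding is free. Waiting costs $1$ in the first $\max(G,0)$ of them and $0$ in the rest.
- In its last $2U$ rounds, waiting is free. Riding costs $1$ in the first $\max(G-\sigma,0)$ of them and $0$ in the rest.

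This is possible because $|G|,|\sigma|\le U$. The two parts take $O(U\log^2T)\le T$ rounds, and we pad with zero costs. Let $\mathcal F$ be the set of all sequences so obtained.

The two fixed decisions finish with losses $\max(G,0)$ and $\max(G,\sigma)$. The smaller of these is $G$, because $G\ge\min(0,\sigma)$. Hence every algorithm has regret at least $z-G$, with equality if it takes the free decision throughout the second part.

For the oblivious bound, choose a leaf $i$ uniformly at random. In the last round of each block, ride exactly when the announced node is $i$ or an ancestor of $i$. In the second part, take the free decision. The regret is $Z_i-G$, and for a fixed cost sequence this is positive for at most one leaf. Thus $p_{\rm obl}(0)\le M^{-m}\le T^{-k}$.

For the adaptive bound, let the adversary run DESCEND for at most $U$ moves, and pass in any remaining blocks. Whenever it wins the tree game, the regret is at least $\Delta>T^\gamma$. $\square$

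## 4 Peeling and lifting

In this section we define an attempt and prove (1) and (2).

An attempt first *peels* the children of $u$, pushing them down one at a time along noisy paths. A player who never rides is left above all of them. A player who does ride runs the risk of being carried upward by the noise. When that happens, the adversary tries to *lift* the player and the current child far above the other children. For lifting we use the classical random walk conditioned to stay positive (see [13]).

**Definition 4.1.** Let $D$ be a positive integer. A node $u$ is *$D$-ready* if each of its children has a well-defined height, and all these heights are at most $D$, except possibly one, which is at most $LD$.

**Lemma 4.1.** *Suppose $u$ is $D$-ready and $4LD\le A$. The adversary has a strategy, announcing only children of $u$, which ends in one of these outcomes.*

- Finish: *every child has height at most $0$.*
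- Descend to $v$: *the child $v$ has height at most $4LD$, every other child has height at most $-A$, and $z$ has increased by $A+D$.*
- Retry: *$u$ is $4D$-ready.*

*Against every player, the probability of a retry is at most $1-1/(52L)$, the expected number of moves is at most $2MA^2$, and $z$ never falls more than $D$ below its initial value.*

*Proof.* Let $\zeta$ be the change in $z$ since the attempt began. Define the *level* of a child to be its height plus $\zeta$. The level of the announced child changes by $\xi$, whatever the player does. The other levels do not change.

**Peeling.** Take the children in turn, starting with the exceptional one if there is one. Announce the current child for as long as its level exceeds $-D$. Draw the signs independently, with

$$\Pr(\xi=-1)=2^{1/D}\Pr(\xi=1).$$

Then $\mathbf E\,2^{\xi/D}=1$ and $\mathbf E\,\xi\le-1/(5D)$. Stop as soon as one of the following holds:

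- (a) $\zeta=-D$;
- (b) the level of the current child has risen by $LD$;
- (c) all levels are at most $-D$;
- (d) $\zeta=2D$.

Throughout peeling, the current child has level at most $2LD$, and the others have level at most $D$. The sum of the levels can decrease by at most $M(L+1)D$. So, by Wald's identity, the expected number of moves is at most $5M(L+1)D^2\le MA^2$.

The player chooses without seeing the current sign, so $2^{\zeta/D}$ is a martingale. It starts at $1$, never exceeds $4$, and equals $1/2$ in case (a). Hence (a) has probability at most $6/7$. By the maximal inequality for the corresponding martingale of a single child, that child rises by $LD$ with probability at most $2^{-L}$. Hence (b) has probability at most $M2^{-L}\le1/16$. With probability at least $1/7-1/16>1/13$, neither occurs.

If (a) or (b) holds, the current child has height at most $(2L+1)D$ and the others have height at most $2D$. We declare a retry. Otherwise, if (c) holds, all heights are at most $0$, and we finish.

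In the remaining case, $\zeta=2D$. The current child $v$ has height at most $2LD-2D$, and the others have height at most $-D$. If $v$ has height at most $0$, we finish. If not, we go on to lift.

**Lifting.** Let $a=\zeta-D$, let $b$ be the height of $v$, and put $s=a+b$ and $B=4LD$. Every other child has height at most $-a$. Initially $a=D$ and $0<b\le2LD-2D$.

Keep announcing $v$. If the player rides, $\xi$ is added to $a$, and $b$ is unchanged. If the player waits, $\xi$ is added to $b$, and $a$ is unchanged. Draw the signs with

$$\Pr(\xi=\pm1)=\frac{s\pm1}{2s},$$

and stop when $a\in\{0,A\}$ or $b\in\{0,B\}$. Before stopping, $s\ge2$. Each move increases $s^2$ by $3$ in expectation, and $s\le2A$. So the expected number of moves is at most $4A^2/3\le MA^2$.

Consider

$$\Phi=\frac{a(B-b)}{a+b}.$$

Whichever choice the player makes, the new numerator is an affine function $N(\xi)$, where $N(0)$ is the old numerator. The expected new value of $\Phi$ is therefore

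$$\sum_{\xi=\pm1}\frac{s+\xi}{2s}\cdot\frac{N(\xi)}{s+\xi}=\frac{N(0)}{s}.$$

Thus $\Phi$ is a martingale with values in $[0,B]$. Its initial value is at least $D$. Its final value is therefore positive with probability at least $D/B=1/(4L)$.

If the final value is positive, then either $b=0$ and we finish, or $a=A$ and we descend to $v$. If it is zero, then $v$ has height at most $4LD$ and the other children have height at most $0$, so we declare a retry. During lifting, $\zeta\ge D$.

Altogether, a retry is avoided with probability at least $\frac1{13}\cdot\frac1{4L}$. $\square$

*Proof of (1) and (2).* The root is initially $\Delta$-ready. After a descent to an internal node $v$, no node strictly below $v$ has yet been announced, so $v$ is $4LD$-ready. Between arriving at a node and descending from it, the scale grows by a factor of at most $4^nL$. Hence every attempt has $4LD\le A$, and Lemma 4.1 applies. There are at most $nm$ attempts, which proves (2).

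Given the past, the adversary avoids giving up at a node with probability at least

$$1-\left(1-\frac1{52L}\right)^n\ge\frac n{104L}.$$

To prove (1), it remains to check that it wins whenever it does not give up.

The scale at least quadruples from one attempt to the next, so the scales of all attempts sum to at most $A$. A leaf left behind in a descent has height at most $-A$ and is never moved again. Afterwards $z$ falls by at most $A$, so the final height of this leaf is at most $0$. Thus all leaves but at most one end with height at most $0$. That is, $Z^{(2)}\le z-\Delta$.

We also need $\min(0,\sigma)\le z-\Delta$. If there was a descent, then $z$ gained at least $A+\Delta$ in that attempt and lost at most $A$ in all the others. So $z\ge\Delta$.

Otherwise, the adversary finished at the root. Then every child of the root has position at most $z-\Delta$, and $\sigma$ is the sum of these positions. If one of them is nonnegative, then $0\le z-\Delta$. If all are negative, then $\sigma$ is smaller than each of them, so $\sigma\le z-\Delta$. $\square$

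## 5 Upper bounds

In this section we prove Theorem 1.2. Let $\mu$ be an algorithm whose regret exceeds $R$ with probability at most $T^{-11k}$ on every $\mathbf f\in\mathcal F$.

Put $X=\ln T$. We may assume that $k\ge100$ and $\Delta\ge16X^2$, since otherwise the bound exceeds $1$. We may also assume $\Delta\le T$. Indeed, on each $\mathbf f$ some seed has regret at most $R$, so no algorithm has regret greater than $R+T$.

The algorithm of Observation 2.1 favors the seeds that are doing worst. It can therefore be led astray by a tiny set of seeds that are allowed to fail. We prevent this by capping the weights, a familiar device (see, for instance, [14]). When the cap starts to matter, we switch to a second mode, in which our potential is linear in the sampling noise.

### 5.1 The algorithm.

The *height* of a seed $\omega$ is

$$Y(\omega)=(\text{loss of }\omega\text{ so far})-(\text{our loss so far})+\Delta.$$

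Thus $|Y|\le2T$. Set

$$\alpha=\frac kX,\qquad r_0=\frac{36}{\alpha},\qquad K=1+\frac k{36},\qquad c_0=8X^2,\qquad \psi(c)=\left(\frac{2T}{c}\right)^{\alpha}+\frac{K^kc_0}{c}.$$

Note that $\alpha\le1$, $36\le r_0\le X$ and $Kr_0=r_0+X$.

For $c>0$, let $a=a(c)=-c\psi'(c)/\psi(c)$, so that $\alpha\le a\le1$. Apply the inequality $t^\beta\le1+\beta(t-1)$, valid for $t>0$ and $0\le\beta\le1$, to both terms of $\psi$. This gives

$$\psi(c(1+y))\le\psi(c)\left(1-\frac{ay}{1+y}\right)\qquad\text{for }y>-1.\tag{3}$$

The algorithm keeps a counter $j$, a base distribution $\nu$ on seeds, and a current distribution $Q$ with density $q$ relative to $\nu$. It also keeps a *credit* $c=\mathbf E_QY$ and a *charge* $r$. To *play* is to draw a seed from $Q$ and copy its next decision. There are two modes.

In *soft mode*, $Q$ is *admissible*, meaning that $q\le2T^9$ and $c>0$. The charge is $r=r_0+\mathrm{KL}(Q\|\nu)$.

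In *split mode*, the algorithm stores two distributions $Q_0,Q_1$, a weight $w$, and the number $r_*=r_0+\mathrm{KL}(Q_0\|\nu)$. We put

$$Q=(1-w)Q_0+wQ_1,\qquad r=r_*+2Xw,\qquad \Gamma=\mathbf E_{Q_1}Y-\mathbf E_{Q_0}Y.$$

Hence $c=\mathbf E_{Q_0}Y+w\Gamma$. We use these formulas for $r$ and $c$ even if $w$ is momentarily negative.

> **Algorithm 5.1.** Start in soft mode with $j=0$ and $Q=\nu=\mu$. Before each round, apply the following rules until told to play.
>
> **Soft mode.** First replace $Q$ by an admissible minimizer of $r\psi(c)$.
>
> - If $r\ge r_0+X$, *reset*.
> - Otherwise, if $Q(q\ge T^9)\ge1/T$, *split*: let $Q_0:=Q$, let $Q_1$ be $Q$ conditioned on $\{q\ge T^9\}$, and enter split mode with the weight $w$ that doubles the credit.
> - Otherwise, play.
>
> **Split mode.**
>
> - If $w\ge1/2$, *reset*.
> - Otherwise, if $w<0$ or $\Gamma\le c/2$, *return* to soft mode with $Q:=Q_0$.
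> - Otherwise, play. After the round, adjust $w$ to restore the previous value of $c$.
>
> **Reset.** Set $j:=j+1$ and $\nu:=Q$, and enter soft mode.
>
> **Abort**, and play arbitrarily from then on, if $j$ reaches $k$, or if $c<c_0$ when told to play.

The minimizer exists by compactness, because $\psi(c)\to\infty$ as $c\downarrow0$. Some admissible distribution is always available, since a round changes $\mathbf E_QY$ by at most $1$.

Define the potential

$$W=\begin{cases}K^j\,r\,\psi(c)&\text{in soft mode,}\\ e^{\alpha/4}K^j\,r\,\psi(c)&\text{in split mode.}\end{cases}$$

Primes will denote values after a step. In analyzing a round, we condition on the past and on the adversary's current cost function, so that only our draw is random. We shall prove

$$W'\le W\quad\text{for each minimization, reset, split or return,}\tag{4}$$

$$\mathbf E\,W'=W\quad\text{for a round in split mode,}\tag{5}$$

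$$\mathbf E\,W'\le\Big(1+\frac1{2T}\Big)W\quad\text{for a round in soft mode, with the minimization after it.}\tag{6}$$

*Proof of Theorem 1.2.* Initially $W=r_0\psi(\Delta)\le r_0(e^k+K^kc_0/\Delta)$. At an abort, $W\ge r_0K^k$. Indeed, $\psi(c)\ge1$ for $0<c\le2T$, and $\psi(c)\ge K^k$ for $0<c<c_0$.

Freeze $W$ at an abort. By (4)–(6) and Markov's inequality,

$$\Pr(\text{abort})\le2\left(\frac{e^k}{K^k}+\frac{c_0}{\Delta}\right)\le2\left(\frac{100}k\right)^k+\frac{16X^2}{\Delta}.$$

Suppose there is no abort, and let $Q$ be the distribution used in round $T$. Every distribution used for playing or resetting has density at most $2T^{10}$ relative to the current base. There were fewer than $k$ resets, so $Q$ has density at most $(2T^{10})^k$ relative to $\mu$.

The final heights satisfy $\mathbf E_QY\ge c_0-1\ge1$, and so $Q(Y>0)\ge1/(2T)$. Therefore

$$\mu(Y>0)\ge\frac1{2T(2T^{10})^k}>T^{-11k}.$$

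The cost sequence that actually occurred lies in $\mathcal F$. On this sequence, the seeds with regret greater than $R$ have $\mu$-measure at most $T^{-11k}$. Hence some seed has both positive height and regret at most $R$. Our own regret is then less than $R+\Delta$. $\square$

### 5.2 Splitting and returning.

We first record the form of the minimizer.

**Lemma 5.1.** *Let $Q$ be an admissible minimizer of $r\psi(c)$, and put $\lambda=ar/c$. Then $q=\min(2T^9,e^{\lambda Y-\kappa})$ on the support of $\nu$, for some constant $\kappa$.*

*Proof.* Let $\tilde Q$ have density at most $2T^9$, soft-mode charge $\tilde r$ and credit $\tilde c$. Move a fraction $t$ of the way from $Q$ to $\tilde Q$. By convexity of relative entropy, the objective changes by at most

$$t\psi(c)\big[(\tilde r-r)-\lambda(\tilde c-c)\big]+O(t^2).$$

The bracket must therefore be nonnegative. So $Q$ maximizes $\lambda\mathbf E_QY-\mathrm{KL}(Q\|\nu)$ subject to $q\le2T^9$. The stated formula is the Karush–Kuhn–Tucker condition for this concave problem. $\square$

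For a given round, let $f(\omega)\in[0,1]$ be the cost of the decision of seed $\omega$. Let $\xi$ now denote our cost minus $\mathbf E_Qf$. Then

$$\mathbf E\,\xi=0,\qquad|\xi|\le1,\qquad Y'=Y+f-\mathbf E_Qf-\xi.$$

*Proof of (5).* The new gap $\Gamma'$ does not depend on our draw, and $\Gamma'\ge\Gamma-1\ge c_0/2-1\ge3X^2$. At the old weight, the credit would become $c-\xi$. So the new weight is

$$w'=w+\xi/\Gamma'.$$

The credit is unchanged, and $W$ is affine in $w$. This proves (5). We also note that $-1/(3X^2)\le w'<1$. $\square$

*Proof of (4).* The claim is clear for a minimization. At a reset, $c$ is unchanged and the charge drops from at least $Kr_0$ to $r_0$. This pays for the increase in $j$.

Consider a split, so that $\mathrm{KL}(Q\|\nu)<X$ and $r<2X$. By Lemma 5.1, $\lambda Y-\kappa-\ln q$ is nonnegative, and it vanishes outside $\{q\ge T^9\}$. Its mean under $Q_1$ is thus at least its mean under $Q$. It follows that

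$$\lambda\Gamma\ge\mathbf E_{Q_1}\ln q-\mathbf E_Q\ln q\ge8X.$$

The weight that doubles the credit is $w=c/\Gamma\le ar/(8X)\le1/4$. The charge grows by $2Xw\le ar/4$. By (3), $\psi(2c)\le(1-a/2)\psi(c)$. Hence

$$W'/W\le e^{\alpha/4}(1+a/4)(1-a/2)\le1.$$

Since $0<w\le1/4$ and $\Gamma$ is at least twice the new credit, the next instruction is to play. In particular, only finitely many rules are applied between two rounds.

Next consider a return with $w<0$. As $\Gamma>0$, the credit increases. By the bound on $w'$ in the proof of (5), we have

$$r\ge r_*-1\ge(1-\alpha/36)\,r_*\ge e^{-\alpha/4}r_*.$$

So $W$ does not increase.

Finally consider a return with $0\le w<1/2$ and $\Gamma\le c/2$. The new credit is at least $(1-w/2)c$. By (3), $\psi$ grows by a factor of at most $1/(1-w/2)\le1+w$. Since $r_*\le2X$, we have $(1+w)r_*\le r$. Again $W$ does not increase. $\square$

### 5.3 Following the losers.

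It remains to analyze a round in soft mode. Shifting weight toward the seeds that have just done badly increases the credit. We show that this gain pays for the sampling noise.

*Proof of (6).* Let $\lambda$ be as in Lemma 5.1, and put $p=\lambda c=ar$. Since we are playing,

$$36\le p\le2X,\qquad\lambda\le\frac1{4X}.$$

Let $H=\{1/T\le q<T^9\}$. Then $Q(H)\ge1-2/T$. For a function $u$ on seeds, write

$$\Pi u=\big(u-\mathbf E_Q(u\mid H)\big)\mathbf 1_H.$$

Norms and inner products below are those of $L^2(Q)$. Put $\varphi=\Pi f$ and $v=\mathrm{Var}_Qf=\mathbf E\,\xi^2$. Since $\|\varphi\|^2=\min_t\mathbf E_Q[(f-t)^2\mathbf 1_H]$, we have

$$v-2/T\le\|\varphi\|^2\le v.$$

By Lemma 5.1, the function $\ell=\lambda\Pi Y'$ equals $\Pi\ln q+\lambda\varphi$. It does not depend on our draw. Define

$$B=8+\|\ell\|^2,\qquad h=\frac{\lambda(2\varphi+\xi\ell)}{B},\qquad q'=q(1+h).$$

The function $h$ is supported on $H$ and has $Q$-mean zero. Also $|\varphi|\le1$ and $|\ell|\le10X+1$, so $|h|\le1/2$. Thus $q'$ is a density bounded by $2T^9$. We bound the new minimum by the value of the objective at $q'$.

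The credit of $q'$ is $c-\xi+\langle h,\ell\rangle/\lambda$. Write this as $c(1+y)$. Then

$$py=\langle h,\ell\rangle-\lambda\xi=\frac{\lambda\,(2\langle\varphi,\ell\rangle-8\xi)}{B}.\tag{7}$$

Since $(1+h)\ln(1+h)\le h+h^2$, the charge of $q'$ is at most

$$r+\langle h,\Pi\ln q\rangle+\|h\|^2=r(1+s),$$

where

$$s=ay+d/r,\qquad d=\lambda\xi+b,\qquad b=\|h\|^2-\lambda\langle h,\varphi\rangle.$$

Let $\rho^2=\|\varphi\|^2+\xi^2$, so that $\rho^2\le2$ and $\mathbf E\,\rho^2\le2v$. The Cauchy–Schwarz inequality gives

$$\|h\|\le\frac{\lambda\rho}{\sqrt B},\qquad|py|\le\frac{4\lambda}{\sqrt B},\qquad|b|\le\frac{2\lambda^2\rho^2}{\sqrt B}.\tag{8}$$

In particular $|y|,|s|\le1/2$, and $q'$ is admissible. By (3),

$$\begin{aligned}\frac{W'}{W}&\le(1+s)(1-ay+2ay^2)\\&\le1+(s-ay)-asy+3ay^2\\&\le1+\frac{d-ady+3py^2}{r}.\end{aligned}$$

Put $\tau=\lambda^2/B$. From the definition of $h$,

$$\mathbf E\|h\|^2=\frac{\lambda^2(4\|\varphi\|^2+v\|\ell\|^2)}{B^2}\le\tau v,\qquad\mathbf E\,\lambda\langle h,\varphi\rangle=2\tau\|\varphi\|^2.$$

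Therefore

$$\mathbf E\,d\le\tau\,(4/T-v).$$

For the remaining terms, we use (7), (8), $a\le1$ and $\lambda\le1/4$:

$$\mathbf E(-a\lambda\xi y)=\frac{8a\tau v}{p}\le\frac{8\tau v}p,\qquad \mathbf E|aby|\le\frac{16\lambda\tau v}{p}\le\frac{4\tau v}{p},$$

$$3p\,\mathbf E\,y^2=\frac{3\lambda^2\big(4\langle\varphi,\ell\rangle^2+64v\big)}{pB^2}\le\frac{24\tau v}{p}.$$

Adding these estimates and recalling that $p\ge36$, we obtain

$$\frac{\mathbf E\,W'}{W}\le1+\frac\tau r\left(\frac4T-v+\frac{36v}{p}\right)\le1+\frac{4\tau}{rT}\le1+\frac1{2T}.\qquad\square$$
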